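\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\T}{^{\mathsf T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\tL}{\tilde{\mathcal{L}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}

\title{Delayed state synchronization of identical linear agents with unknown
constant communication delays: exact solvability conditions and a universal
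protocol}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when identical continuous-time linear agents can reach
delayed state synchronization over a fixed, weakly connected directed graph
with constant nonuniform communication delays. Each agent measures only a
noise-free weighted sum of delayed relative outputs. A causal controller
exists if and only if the agents are stabilizable and detectable and the
delay sums around the cycles of the graph satisfy an explicit algebraic
condition. On directed trees and on strongly connected graphs this condition
holds for all delays. We then construct one nonlinear switching protocol
which synchronizes exponentially in every solvable case. It is the same for
all agents, exchanges no additional variables, and depends only on the
numbers of inputs and outputs. The agents need clocks of equal rate, but no
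common time origin. The protocol searches a countable list of linear
protocols, and we give no uniform bound on its transients or its rate.
\end{abstract}

\section{Introduction}

Agents in a multi-agent system (MAS) synchronize by comparing their outputs
with those of their neighbors. In vehicle formations and sensor networks the
neighbors' outputs arrive late, and the delays differ from link to link and
are often unknown (see the survey \cite{cao}).

Such \emph{communication delays} change what can be achieved. Agreement on a
constant trajectory tolerates arbitrarily large delays, and protocols for
this purpose are given in \cite{zhang,liu-const}. Agreement on a periodic
trajectory can be destroyed by arbitrarily small delays, as Barkai and
Mor\u{a}rescu \cite{barkai} recently showed for linear time-invariant
couplings.

\emph{Delayed synchronization} asks instead that each agent reproduce the
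trajectory of each neighbor, shifted by the delay of their link. Chopra and
Spong \cite{chopra-spong,chopra} introduced it for passive agents on strongly
connected graphs. Liu, Saberi, Stoorvogel and Li \cite{source} treated
linear agents on a graph which is itself a directed tree. Their protocol for
full-state coupling uses the agent model and a lower bound on the weights
\cite[Theorem 1]{source}. For partial-state coupling it also needs an upper
bound on the weights, and the agents must have no eigenvalue in the open right
half plane \cite[Theorem 2]{source}. The scale-free designs
\cite{noj-ct,noj-dt} later removed the bounds on the weights. They use the
agent model and an additional exchange of protocol variables, and the graph
is still a tree.

In this paper the graph is any fixed, weakly connected directed graph, the
delays are constant, and the agents are identical and linear, with noise-free
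partial-state coupling. We make three contributions.
\begin{itemize}
\item We give necessary and sufficient conditions for delayed state
synchronization: stabilizability, detectability, and a condition on the
delays around cycles (Theorem \ref{thm1}). Necessity holds even for
centralized nonlinear controllers which know the whole MAS and use the same
measurements. Sufficiency holds with one linear periodic protocol, designed
for the given MAS and shared by all agents.
\item We identify the graphs on which the problem is solvable for all delays
and all stabilizable and detectable agents. They consist of a strongly
connected core with directed trees attached (Corollary \ref{cor1}). The graphs
of \cite{source,noj-ct,noj-dt} are those whose core is one node.
\item We construct a single nonlinear protocol which solves every solvable
instance (Theorem \ref{thm2}). It knows neither the agent model and its order,
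nor the graph, the weights, the delays or the number of agents. The agents may
be exponentially unstable and of non-minimum phase.
\end{itemize}

Several ingredients come from earlier work. Shifting each agent's time axis is
the delay-free transformation of \cite{source}, and the invariance of cycle
sums under such shifts appears in \cite{luecken}. The link between the kernel
of a Laplacian and consistency around cycles is familiar from connection
graphs \cite{chung}. The functional in Lemma \ref{lem1} is of the type used in
\cite{chopra-spong}. Separating measurement from actuation in time is a
classical device of periodic control \cite{anderson,kpt}, and annihilating
polynomials are used for finite-time consensus in \cite{sundaram}. Searching a
dense set of controllers is due to M{\aa}rtensson \cite{martensson}. For
switching on thresholds see \cite{fu,miller}, and \cite{aghdam} for a
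decentralized scheme.

The generality has a cost. The protocols of \cite{source,noj-ct,noj-dt} are
linear, time-invariant and easy to implement. Our universal protocol is
meant to establish what is possible, and its transients may be very large.

\medskip\noindent{\bf Notations and definitions}:
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix
norm, $\otimes$ for the Kronecker product, and $\mathbf{j}=\sqrt{-1}$. For a
stacked vector $x=(x_1,\dots,x_N)$ we put $|x|=\max_i|x_i|$. For a signal $f$
let
\[
\|f\|_{\gamma,t}=\sup_{0\le s\le t}e^{\gamma s}|f(s)|.
\]

A graph on the nodes $1,\dots,N$ is given by weights $a_{ij}\ge0$ with
$a_{ii}=0$. Its edge set $\cE$ contains $(j,i)$ exactly when $a_{ij}>0$, and
$j$ is then a \emph{parent} of $i$. A \emph{walk} may traverse edges in either
direction. The graph is \emph{weakly connected} if any two nodes are joined by
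a walk. A \emph{root component} is a strongly connected component that no edge
enters from outside. We denote the root components by $\cR_1,\dots,\cR_\rho$.
Every node can be reached by a directed path from one of them, and the graph
contains a directed spanning tree if and only if $\rho=1$. By the
Perron--Frobenius theorem there are numbers $\pi_i>0$, $i\in\cR_r$, with sum
one, such that
\begin{equation}\label{balance}
\sum_{j\in\cR_r}\pi_ia_{ij}=\sum_{j\in\cR_r}\pi_ja_{ji},\qquad i\in\cR_r.
\end{equation}

\section{Problem formulation}

The agents are
\begin{equation}\label{agent}
\dot x_i(t)=Ax_i(t)+Bu_i(t),\qquad y_i(t)=Cx_i(t),\qquad i=1,\dots,N,
\end{equation}
with $x_i\in\R^n$, $u_i\in\R^m$ and $y_i\in\R^p$. The only measurement of
agent $i$ is
\begin{equation}\label{zeta}
\zeta_i(t)=\sum_{j=1}^Na_{ij}\,[y_i(t)-y_j(t-\tau_{ij})].
\end{equation}
Full-state coupling is the case $C=I$. The following assumption holds
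throughout.

\begin{assumption}\label{ass}
We have $N\ge2$, the graph is fixed and weakly connected, and the delays
$\tau_{ij}\ge0$ are constant.
\end{assumption}

Distinct weakly connected components do not interact, so other graphs can be
treated one component at a time. Let $\bar\tau$ be the largest delay. An
initial condition is a continuous function
$\varphi=x|_{[-\bar\tau,0]}$, and $\|\varphi\|$ is its supremum norm.
\emph{Delayed state synchronization} means that
\begin{equation}\label{sync}
\lim_{t\to\infty}[x_i(t)-x_j(t-\tau_{ij})]=0\qquad\text{for all }(j,i)\in\cE.
\end{equation}

For the analysis we choose coordinates $x_i=(x_i^-,x_i^+)$ in which
\[
A=\begin{pmatrix}A_-&0\\0&A_+\end{pmatrix},\qquad
B=\begin{pmatrix}B_-\\B_+\end{pmatrix},\qquad
C=\begin{pmatrix}C_-&C_+\end{pmatrix},
\]
where $A_-$ is Hurwitz and all eigenvalues of $A_+\in\R^{\nu\times\nu}$ have
nonnegative real part. We will use the following standard fact about
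exponential polynomials.
\begin{itemize}
\item[(F)] If a function $t\mapsto He^{A_+t}v$ tends to zero, or is square
integrable on $[0,\infty)$, then it vanishes identically.
\end{itemize}

\begin{definition}\label{def1}
The \emph{delay of a walk} is the sum of the delays of its edges, where
$(j,i)$ counts $+\tau_{ij}$ when traversed from $j$ to $i$ and $-\tau_{ij}$
when traversed from $i$ to $j$. The delays of all closed walks form an
additive group $\cH\subset\R$. The closed walks inside $\cR_r$ give a subgroup
$\cH_r$. For such a group let
\[
V(\cH)=\{v\in\R^\nu:\ e^{A_+h}v=v\text{ for all }h\in\cH\}.
\]
The MAS satisfies the \emph{cycle condition} if
\begin{equation}\label{cycle}
\sum_{r=1}^{\rho}\dim V(\cH_r)=\dim V(\cH).
\end{equation}
\end{definition}

Since $V(\cH)\subset V(\cH_r)$, for a graph with a directed spanning tree the
condition reads $V(\cH_1)=V(\cH)$. It does not involve the sizes of the
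weights. It can be checked on finitely many cycles, because the fundamental
cycles of the graph generate $\cH$.

\begin{remark}\label{rem1}
If $\cH=\{0\}$, then $V(\cH)=\R^\nu$. Otherwise the complexification of
$V(\cH)$ is
\begin{equation}\label{Vexplicit}
\bigoplus_{\omega\in\R:\ \omega\cH\subset2\pi\Z}\ker(A_+-\mathbf{j}\omega I).
\end{equation}
Indeed, let $h\ne0$ and consider the generalized eigenspace of an eigenvalue
$\lambda$. There $e^{A_+h}-I$ is invertible if $e^{\lambda h}\neq1$, and it is
an invertible matrix times $A_+-\lambda I$ if $e^{\lambda h}=1$.
\end{remark}

\begin{remark}\label{rem2}
If \eqref{sync} holds, then $x_i(t)-x_j(t-\psi)\to0$ whenever a walk from $j$
to $i$ has delay $\psi$. On a tree, \eqref{sync} is therefore the objective of
\cite{source}. On a general graph it forces $x_i(t)-x_i(t-h)\to0$ for all
$h\in\cH$, whatever the controller.
\end{remark}

We consider two problems. The first allows as much as possible to the
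controller, and the second as little as possible.

\begin{problem}\label{prob1}
Given the MAS \eqref{agent}, \eqref{zeta}, find a causal map from
$\zeta=(\zeta_1,\dots,\zeta_N)$ to $u=(u_1,\dots,u_N)$ such that, for every
initial condition, the closed loop has a solution on $[0,\infty)$ and every
such solution satisfies \eqref{sync}. The map may be centralized, nonlinear
and time-varying, and it may depend on all data of the MAS.
\end{problem}

A \emph{protocol} is one causal map from $\zeta_i$ to $u_i$, used by every
agent. Agent $i$ starts it at a time $\theta_i\ge0$, applies $u_i=0$ before,
and has access only to its local time $t-\theta_i$. We write
$\bar\theta=\max_i\theta_i$.

\begin{problem}\label{prob2}
Given only $m$ and $p$, find a protocol which achieves \eqref{sync}, for all
initial conditions and all start times, in every MAS for which Problem
\ref{prob1} is solvable.
\end{problem}

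\section{Delayed state synchronization for a known MAS with communication
delays}

In this section we solve Problem \ref{prob1}. We first describe the motions
which the measurements cannot see, and then design a protocol which removes
all other non-decaying motions.

\subsection{Hidden motions}

Define the $N\nu\times N\nu$ matrix $\cL$ and the subspace $\cS$ by
\begin{align*}
(\cL\xi)_i&=\sum_{j=1}^Na_{ij}\left(\xi_i-e^{-A_+\tau_{ij}}\xi_j\right),\\
\cS&=\{\xi:\ \xi_i=e^{-A_+\tau_{ij}}\xi_j\text{ for all }(j,i)\in\cE\}.
\end{align*}
Note that $\cL$ commutes with $I\otimes A_+$. The free motion
\begin{equation}\label{free}
x_i^{\xi}(t)=(0,\,e^{A_+t}\xi_i),\qquad i=1,\dots,N,
\end{equation}
produces $\zeta_i(t)=C_+e^{A_+t}(\cL\xi)_i$. It is thus hidden from all agents
if $\xi\in\ker\cL$. By (F), it satisfies \eqref{sync} if and only if
$\xi\in\cS$.

If the root components are listed first, then
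\begin{equation}\label{blocks}
\cL=\begin{pmatrix}\diag(\cL_1,\dots,\cL_\rho)&0\\ *&\cL_0\end{pmatrix},
\end{equation}
where $\cL_0$ belongs to the remaining nodes and may be absent. In each
$\cR_r$ fix a base node, and for $i\in\cR_r$ let $\psi_i$ be the delay of some
walk inside $\cR_r$ from the base node to $i$. Define $W(\cH_r)$ like
$V(\cH_r)$, with $A_+\T$ in place of $A_+$.

\begin{lemma}\label{lem1}
The following statements hold.
\begin{enumerate}
\item[(a)] $\cL_0$ is invertible.
\item[(b)] For $r=1,\dots,\rho$,
\begin{align*}
\ker\cL_r&=\{(e^{-A_+\psi_i}v)_{i\in\cR_r}:\ v\in V(\cH_r)\},\\
\ker\cL_r\T&=\{(\pi_ie^{A_+\T\psi_i}w)_{i\in\cR_r}:\ w\in W(\cH_r)\}.
\end{align*}
\item[(c)] $\cS\subset\ker\cL$, with equality if and only if \eqref{cycle}
holds.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) After triangularizing $A_+$ over $\mathbb{C}$, it suffices to treat a
scalar $A_+=\lambda$ with $\operatorname{Re}\lambda\ge0$. Let $\cL_0\xi=0$,
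and extend $\xi$ by zero on the root components. Suppose that
$|\xi_i|=\max_j|\xi_j|>0$. Row $i$ gives
$\sum_ja_{ij}|\xi_i|\le\sum_ja_{ij}|\xi_j|$, so all parents of $i$ also attain
the maximum. Following a directed path backwards to a root component gives a
contradiction.

(b) All sums here run over $\cR_r$. Put $b_{ij}=\pi_ia_{ij}$. Let
$\cL_r\xi=0$ and $f_i(t)=e^{A_+t}\xi_i$, so that
\begin{equation}\label{harmonic}
\sum_jb_{ij}[f_i(t)-f_j(t-\tau_{ij})]=0.
\end{equation}
Consider $E(t)=\sum_{i,j}b_{ij}\int_{t-\tau_{ij}}^t|f_j(s)|^2\,ds\ge0$. Using
\eqref{balance}, and then \eqref{harmonic} with the identity
$|f|^2-|g|^2=2f\T(f-g)-|f-g|^2$, we obtain
\[
\dot E(t)=\sum_{i,j}b_{ij}\left(|f_i(t)|^2-|f_j(t-\tau_{ij})|^2\right)
=-\sum_{i,j}b_{ij}|f_i(t)-f_j(t-\tau_{ij})|^2 .
\]
On every edge of $\cR_r$ the function
$e^{A_+t}(\xi_i-e^{-A_+\tau_{ij}}\xi_j)$ is therefore square integrable, and
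(F) gives $\xi_i=e^{-A_+\tau_{ij}}\xi_j$. Conversely, these relations imply
$\cL_r\xi=0$.

Let $v$ be the value of $\xi$ at the base node. Applying the relations along
walks gives $\xi_i=e^{-A_+\psi_i}v$, and closed walks give $v\in V(\cH_r)$.
Every vector of this form satisfies the relations, since
$\psi_j+\tau_{ij}-\psi_i\in\cH_r$ on each edge. This proves the first formula.

By \eqref{balance}, the vector $(\pi_i\eta_i)_i$ lies in $\ker\cL_r\T$ if and
only if
\[
\sum_ib_{ij}\left(\eta_j-e^{-A_+\T\tau_{ij}}\eta_i\right)=0\qquad
\text{for all }j.
\]
This is the previous equation for $A_+\T$ on the reversed graph, whose weights
$b_{ij}$ are again balanced. Hence it is equivalent to
$\eta_i=e^{A_+\T\tau_{ij}}\eta_j$ on every edge $(j,i)$ of $\cR_r$, and the
second formula follows.

(c) The inclusion is clear. By \eqref{blocks}, (a) and (b), we have
$\dim\ker\cL=\sum_r\dim V(\cH_r)$. The argument with walks in (b), applied to
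the whole graph, gives $\dim\cS=\dim V(\cH)$.
\end{proof}

\subsection{A linear periodic protocol and the solvability condition}

We pass to local time by $\tilde x_i(s)=x_i(s+\theta_i)$, and likewise for the
other signals. Then
\begin{equation}\label{local}
\tilde\zeta_i(s)=\sum_{j=1}^Na_{ij}C[\tilde x_i(s)-\tilde x_j(s-\sigma_{ij})],
\qquad \sigma_{ij}=\tau_{ij}-\theta_i+\theta_j .
\end{equation}
The numbers $\sigma_{ij}$ may be negative. Replacing $\tau_{ij}$ by
$\sigma_{ij}$ turns $\cL$ into
\[
\tL=\Theta\cL\Theta^{-1},\qquad
\Theta=\diag(e^{A_+\theta_1},\dots,e^{A_+\theta_N}).
\]
Let $\cZ=\im\tL$. Unlike an ordinary Laplacian, $\tL$ need not be invertible
on its image. This already fails for double integrators on a cycle with
positive delays. The next lemma repairs the defect with a gain that is the
same for all agents.

\begin{lemma}\label{lem2}
There is $K\in\R^{\nu\times\nu}$ such that $M=\tL(I\otimes K)$ maps $\cZ$
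bijectively onto itself.
\end{lemma}

\begin{proof}
Put $\tilde\psi_i=\psi_i-\theta_i$. Lemma \ref{lem1}(b) holds for the blocks
$\tL_r$ with $\tilde\psi_i$ in place of $\psi_i$. Let the columns of $V_r$ and
$W_r$ be bases of $V(\cH_r)$ and $W(\cH_r)$. These spaces have equal dimension
because $\cL_r$ is square. Consider the polynomial
\[
\Delta_r(G)=\det\Big(\sum_{i\in\cR_r}\pi_i\,W_r\T e^{A_+\tilde\psi_i}\,G\,
e^{-A_+\tilde\psi_i}V_r\Big)
\]
in the entries of a $\nu\times\nu$ matrix $G$, with $\Delta_r=1$ if the
dimension is zero. We claim that $\Delta_r$ is not the zero polynomial.

If $\cH_r=\{0\}$, then $V_r$ and $W_r$ are invertible and $\Delta_r(I)\ne0$.
Let $\cH_r\ne\{0\}$. For the claim we may use complex $G$, and also complex
bases, since a change of bases multiplies $\Delta_r$ by a nonzero constant.
Write $A_+=UJU^{-1}$ with upper triangular Jordan blocks, and select the
blocks whose eigenvalue $\mathbf{j}\omega$ satisfies
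$\omega\cH_r\subset2\pi\Z$. By \eqref{Vexplicit} we can take for $V_r$ the
columns of $U$ at the first positions of these blocks, and for $W_r\T$ the
rows of $U^{-1}$ at their last positions. Then $A_+V_r=V_r\Lambda$ and
$W_r\T A_+=\Lambda W_r\T$ with the same diagonal matrix $\Lambda$. Let $\Pi$
reverse the order of the coordinates within each Jordan block, and take
$G=U\Pi U^{-1}$. Then $W_r\T GV_r=I$, so the matrix in the determinant equals
$\sum_i\pi_ie^{\Lambda\tilde\psi_i}e^{-\Lambda\tilde\psi_i}=I$. This proves
the claim.

We can therefore choose a real $G$ with $\det G\cdot\prod_r\Delta_r(G)\ne0$.
Put $K=G^{-1}$. Clearly $M\cZ\subset\cZ$. Let $z\in\cZ$ and $Mz=0$. Then
$\xi=(I\otimes K)z$ lies in $\ker\tL$, so
$\xi_i=e^{-A_+\tilde\psi_i}V_r\alpha_r$ on $\cR_r$ for some vector $\alpha_r$.
The restriction of $z=(I\otimes G)\xi$ to $\cR_r$ lies in $\im\tL_r$, and is
thus orthogonal to $\ker\tL_r\T$. This says that the matrix defining
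$\Delta_r(G)$ annihilates $\alpha_r$, so $\alpha_r=0$. Hence $\xi$ vanishes on
all root components. Lemma \ref{lem1}(a) gives $\xi=0$, and so $z=0$.
\end{proof}

\begin{definition}\label{def2}
A \emph{periodic protocol} $\cK$ consists of a rational step $\delta>0$, an
integer $P\ge1$, and matrices $F_{kl}\in\R^{m\times p}$ for $0\le l<k<P$. Its
period is $T=P\delta$. For integers $q\ge0$ and $0\le k<P$ it applies
\[
\tilde u_i(s)=\sum_{l=0}^{k-1}F_{kl}\,\tilde\zeta_i(qT+l\delta),\qquad
qT+k\delta\le s<qT+(k+1)\delta .
\]
We denote the resulting input in real time by $(\cK\zeta)_i(t)$, with value
zero for $t<\theta_i$. We call $\cK$ \emph{rational} if all $F_{kl}$ have
rational entries.
\end{definition}

\subparagraph*{Protocol design:}
Let $(A,B)$ be stabilizable and $(A,C)$ detectable. If $\nu=0$ we take the
zero protocol. Otherwise $R=\dim\cZ\ge1$. On $\cZ$ the inverse of $M$ is a
polynomial in $M$, and hence in $I+M$. By the Cayley--Hamilton theorem there
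are real numbers $\beta_0,\dots,\beta_{R-1}$ with
\begin{equation}\label{CH}
(I+M)^{R-1}+M\sum_{l=0}^{R-1}\beta_l(I+M)^l=0\qquad\text{on }\cZ .
\end{equation}

Choose a rational $\delta>0$ with $\delta\|A\|<\pi$, and an integer $b$ with
$b\delta\ge|\sigma_{ij}|$ on all edges. Then $\delta A$ is the principal
logarithm of $e^{\delta A}$, hence a polynomial in $e^{\delta A}$, and
$\int_0^\delta e^{As}ds$ is invertible. Sampling with step $\delta$ therefore
preserves the unobservable subspace of $(A,C)$ and the controllability of
$(A_+,B_+)$.

A period consists of $R$ \emph{rounds} of $2b+2n$ steps each. Measure the
local time $s$ from the beginning of the period, and let
$s_l=l(2b+2n)\delta$. In round $l=0,\dots,R-1$, agent $i$ acts as follows.
\begin{enumerate}
\item During the first $2b+n$ steps, the \emph{idle part}, its input is zero.
\item It samples $\tilde\zeta_i$ at the times $s_l+(b+k)\delta$,
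$k=0,\dots,n-1$, multiplies the stacked samples by a matrix $O_l$, and calls
the result $z_i^l$. Here $O_l$ is chosen such that
\[
O_l\big(Ce^{A(s_l+(b+k)\delta)}z\big)_{k=0}^{n-1}=z^+\qquad
\text{for all }z=(z^-,z^+)\in\R^n .
\]
Such a matrix exists: if these $n$ samples vanish, then $z$ is unobservable,
and $z^+=0$ by detectability.
\item During the last $n$ steps it applies an input, constant on each step,
whose integral over these steps satisfies
\begin{equation}\label{steer}
\int e^{-A_+s}B_+\tilde u_i(s)\,ds=
\begin{cases}
Kz_i^l,&l<R-1,\\[1mm]
K\sum_{k=0}^{R-1}\beta_kz_i^k,&l=R-1.
\end{cases}
\end{equation}
By controllability of the sampled pair, this input can be chosen as a fixed
linear function of the right-hand side.
\end{enumerate}
None of these maps depends on $i$ or on the period, so they define a periodic
protocol $\cK^\circ$.

\begin{lemma}\label{lem3}
Let $(A,B)$ be stabilizable and $(A,C)$ detectable, and let $q\ge0$ be an
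integer. Suppose that every agent applies $u_i=(\cK^\circ\zeta)_i$ from its
local time $qT$ on, the earlier inputs being arbitrary. Then there is
$\xi\in\ker\cL$ such that
\[
u_i(t)=0,\qquad x_i^+(t)=e^{A_+t}\xi_i\qquad
\text{for all $i$ and all }t\ge(q+1)T+\bar\theta .
\]
\end{lemma}

\begin{proof}
The case $\nu=0$ is trivial. Otherwise measure local time from $qT$, and put
$\hat x_i(s)=e^{-As}\tilde x_i(s)$. On the idle part of round $l$ this
function has a constant value $\hat x_i^l$. Denote its component in $\R^\nu$
by $\xi_i^l$, and let $\xi_i^R$ be that component at the end of the period.

If $s$ is a sampling time of round $l$, then by the choice of $b$ both $s$ and
$s-\sigma_{ij}$ lie in the idle part of round $l$. By \eqref{local},
\[
\tilde\zeta_i(s)=Ce^{As}\sum_{j=1}^Na_{ij}
\left(\hat x_i^l-e^{-A\sigma_{ij}}\hat x_j^l\right),
\]
and hence $z^l=\tL\xi^l\in\cZ$. The increment $\xi_i^{l+1}-\xi_i^l$ is given
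by \eqref{steer}. It follows that $z^l=(I+M)^lz^0$ for $l\le R-1$, and by
\eqref{CH},
\[
\tL\xi^R=z^{R-1}+M\sum_{l=0}^{R-1}\beta_lz^l=0 .
\]
The next period starts from $(I\otimes e^{A_+T})\xi^R\in\ker\tL$. In it
$z^0=0$, so all $z^l$ and all inputs vanish, and the same holds in every later
period. In real time we obtain the assertion with
$\xi=(I\otimes e^{-A_+qT})\Theta^{-1}\xi^R\in\ker\cL$.
\end{proof}

\begin{theorem}\label{thm1}
For a MAS \eqref{agent}, \eqref{zeta} satisfying Assumption \ref{ass}, the
following statements are equivalent.
\begin{enumerate}
\item[(i)] Problem \ref{prob1} is solvable.
\item[(ii)] $(A,B)$ is stabilizable, $(A,C)$ is detectable, and the cycle
condition \eqref{cycle} holds.
\item[(iii)] For any start times there is a periodic protocol, depending on
the MAS and on these times, which achieves \eqref{sync} for all initial
conditions.
\end{enumerate}
\end{theorem}

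\begin{proof}
Assume (ii) and apply $\cK^\circ$. By Lemma \ref{lem3}, after a finite time
$u=0$ and $x_i^+(t)=e^{A_+t}\xi_i$ with $\xi\in\ker\cL$. Then $x_i^-\to0$, and
$\xi\in\cS$ by Lemma \ref{lem1}(c). This gives (iii), which clearly implies
(i).

Assume (i), and fix an edge $(j,i)$. If $(A,B)$ is not stabilizable, there is
$w\ne0$ with $w^*A=\lambda w^*$, $w^*B=0$ and $\operatorname{Re}\lambda\ge0$.
Choose $x_j(0)=0$ and $w^*x_i(0)\neq0$. For any inputs and all
$t\ge\tau_{ij}$,
\[
w^*[x_i(t)-x_j(t-\tau_{ij})]=e^{\lambda t}w^*x_i(0),
\]
which contradicts \eqref{sync}.

Next let $f$ be a free motion of the agents on $[-\bar\tau,\infty)$ which
produces $\zeta=0$. If $x$ is a closed-loop solution, then $x+f$ is a
closed-loop solution with the same $\zeta$ and the same $u$. Both satisfy
\eqref{sync}, so $f$ satisfies \eqref{sync}.

We apply this twice. First take $f_i(t)=e^{At}v$ with $v$ unobservable, and
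$f_k=0$ for $k\ne i$. Then $e^{At}v\to0$, so $(A,C)$ is detectable. Then take
$f=x^\xi$ from \eqref{free} with $\xi\in\ker\cL$. We obtain $\xi\in\cS$, and
Lemma \ref{lem1}(c) gives \eqref{cycle}.
\end{proof}

\begin{corollary}\label{cor1}
Let Assumption \ref{ass} hold, and consider stabilizable and detectable
agents.
\begin{enumerate}
\item[(a)] Let $\rho=1$ and let all delays inside $\cR_1$ be zero, as is the
case for a single root agent. Then Problem \ref{prob1} is solvable if and only
if $e^{A_+h}=I$ for all $h\in\cH$.
\item[(b)] Let $\rho=1$ and let some delay inside $\cR_1$ be positive. Then it
is solvable if and only if every eigenvalue $\mathbf{j}\omega$ of $A$ with
$\omega\cH_1\subset2\pi\Z$ satisfies $\omega\cH\subset2\pi\Z$.
\item[(c)] Let $\rho\ge2$. Then it is solvable if and only if
$V(\cH_r)=\{0\}$ for all $r$.
\item[(d)] On a given graph, it is solvable for all such agents and all delays
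if and only if $\rho=1$ and every node outside $\cR_1$ has exactly one parent.
This includes all directed trees and all strongly connected graphs.
\end{enumerate}
\end{corollary}

\begin{proof}
Every edge inside $\cR_1$ lies on a directed cycle, so $\cH_1=\{0\}$ exactly
when all these edges have zero delay. Statements (a) and (b) now follow from
Theorem \ref{thm1} and Remark \ref{rem1}. Statement (c) follows from
\eqref{cycle} and $V(\cH)\subset V(\cH_r)$.

Suppose the graph has the form in (d), and let $\xi\in\ker\cL$. The relations
defining $\cS$ hold inside $\cR_1$ by Lemma \ref{lem1}(b). For any other node
$i$, the equation $(\cL\xi)_i=0$ is the relation on its only incoming edge.
Hence $\ker\cL=\cS$.

Conversely, if $\rho\ge2$, single integrators violate (c). Let $\rho=1$ and
let a node $i\notin\cR_1$ have two parents. Some edge into $i$ is not used by
a given directed spanning tree. Give it delay $1$, and give all other edges
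delay $0$. Then $\cH_1=\{0\}$ and $1\in\cH$, so double integrators violate
(a).
\end{proof}

For example, take the edges $(1,2)$, $(2,3)$, $(1,3)$ and put
$h=\tau_{21}+\tau_{32}-\tau_{31}$. Harmonic oscillators of frequency $\omega$
can be synchronized exactly when $\omega h\in2\pi\Z$, and double integrators
exactly when $h=0$. After adding the edge $(3,1)$, both can be synchronized
for all delays.

\section{Delayed state synchronization for an unknown MAS with communication
delays}

In this section we solve Problem \ref{prob2}. The protocol $\cK^\circ$ depends
on all data of the MAS. We show that a rational approximation of it satisfies
an estimate valid for arbitrary inputs. This lets the agents search the
rational protocols independently, without ever having to agree on one.

For a periodic protocol put $g(\cK)=e^{T}\max_k\sum_l\|F_{kl}\|$. It uses only
samples of the current period, so for every signal $f$,
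\begin{equation}\label{gain}
\|\cK f\|_{\gamma,t}\le g(\cK)\|f\|_{\gamma,t},\qquad0\le\gamma\le1 .
\end{equation}

\begin{lemma}\label{lem4}
Let $(A,B)$ be stabilizable and $(A,C)$ detectable, and fix the network and
the start times. There are a rational periodic protocol $\cK^*$ and constants
$c>0$ and $\gamma^*\in(0,1]$ such that
\begin{equation}\label{apriori}
\|\zeta\|_{\gamma,t}\le c\left(\|\varphi\|+\|u-\cK^*\zeta\|_{\gamma,t}\right)
\end{equation}
for all initial conditions $\varphi$, all locally bounded measurable inputs
$u$, all $\gamma\in[0,\gamma^*]$ and all $t\ge0$.
\end{lemma}

\begin{proof}
Choose $\gamma_0>0$ such that $A_-+\gamma_0I$ is Hurwitz, and let
$\gamma^*=\min\{1,\gamma_0/2\}$. Put $d=u-\cK^\circ\zeta$. The loop
$u=\cK^\circ\zeta+d$ is linear and causal in real time. It has a unique
solution for each pair $(\varphi,d)$, because $\cK^\circ$ uses only samples
that are at least $\delta$ old. To estimate $\zeta$ on $[0,t]$ we may set
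$d=0$ after $t$. The solution is then the sum of the responses to
$(\varphi,0)$ and to the pairs $(0,d_q)$, where $d_q$ equals $d$ on
$[qT,(q+1)T)$ and is zero elsewhere. The constants $c_1,\dots,c_4$ below do
not depend on $\varphi$, $d$, $q$, $t$ or $\gamma$.

The response to $(0,d_q)$ is zero up to time $qT$, and almost everywhere
\[
|\dot x(s)|\le c_1\Big(\sup_{s'\le s}|x(s')|+\sup|d_q|\Big).
\]
Let $t_q=(q+2)T+\bar\theta+\bar\tau$. The length of $[qT,t_q]$ does not depend
on $q$, so Gronwall's inequality gives $|x|\le c_2\sup|d_q|$ on this interval.
Lemma \ref{lem3} applies with $q+1$. It shows that after $t_q$ the components
$x_i^+$ contribute nothing to $\zeta$, while $\dot x_i^-=A_-x_i^-$. Hence this
response satisfies
\[
|\zeta(s)|\le c_3e^{-\gamma_0(s-qT)}\sup|d_q|,\qquad s\ge qT .
\]
In the same way the response to $(\varphi,0)$ satisfies
$|\zeta(s)|\le c_3e^{-\gamma_0s}\|\varphi\|$. We have
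$\sup|d_q|\le e^{-\gamma qT}\|d\|_{\gamma,t}$. Summing the responses gives,
for $s\le t$,
\[
e^{\gamma s}|\zeta(s)|\le c_3\|\varphi\|
+c_3\|d\|_{\gamma,t}\sum_{q:\,qT\le s}e^{-\gamma_0(s-qT)/2}
\le c_4\left(\|\varphi\|+\|d\|_{\gamma,t}\right).
\]

Finally choose a rational $\cK^*$ with the same $\delta$ and $P$ as
$\cK^\circ$ such that $g(\cK^*-\cK^\circ)\le1/(2c_4)$. By \eqref{gain},
\[
\|d\|_{\gamma,t}\le\|u-\cK^*\zeta\|_{\gamma,t}
+\frac{1}{2c_4}\|\zeta\|_{\gamma,t}.
\]
Since $\|\zeta\|_{\gamma,t}$ is finite, \eqref{apriori} follows with $c=2c_4$.
\end{proof}

\subparagraph*{Protocol design:}
For given $m$ and $p$ there are countably many rational periodic protocols.
Fix a sequence $\cK_1,\cK_2,\dots$ in which each of them occurs infinitely
often, and define
\begin{equation}\label{mu}
g_k=1+\max_{l\le k}g(\cK_l),\qquad \mu_1=1,\qquad
\mu_k=k\,g_k\,\mu_{k-1}\quad(k\ge2).
\end{equation}
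For $t\ge\theta_i$, the \emph{level} of agent $i$ is
\begin{equation}\label{level}
\kappa_i(t)=\min\left\{k\ge1:\ |\zeta_i(s)|<\mu_ke^{-(s-\theta_i)/k}
\text{ for all }s\in[\theta_i,t]\right\}.
\end{equation}
The thresholds increase strictly with $k$, and $\zeta_i$ is continuous. After
its start, an agent therefore simply moves from level $k$ to level $k+1$ when
$|\zeta_i|$ reaches the $k$-th threshold. Let $\zeta_i^{[k]}$ equal $\zeta_i$
while agent $i$ is at level $k$, and zero at all other times. The protocol is
\begin{equation}\label{universal}
u_i(t)=\big(\cK_k\,\zeta^{[k]}\big)_i(t),\qquad k=\kappa_i(t).
\end{equation}
Thus an agent at level $k$ runs $\cK_k$ on the samples it has taken since
reaching that level. The design depends only on $m$ and $p$.

\begin{theorem}\label{thm2}
Let the MAS \eqref{agent}, \eqref{zeta} satisfy Assumption \ref{ass}, with
$(A,B)$ stabilizable and $(A,C)$ detectable. For all start times and initial
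conditions, the closed loop with the protocol \eqref{mu}--\eqref{universal}
has a unique solution on $[0,\infty)$, and each level changes only finitely
often. There are $\xi\in\ker\cL$ and $c',\varepsilon>0$, depending on the MAS
and on the solution, such that
\begin{equation}\label{limit}
|u(t)|+|x(t)-x^\xi(t)|\le c'e^{-\varepsilon t},\qquad t\ge0,
\end{equation}
with $x^\xi$ as in \eqref{free}. If the cycle condition \eqref{cycle} holds,
then \eqref{sync} holds with exponential convergence. In particular, this
protocol solves Problem \ref{prob2}.
\end{theorem}

\begin{proof}
We first bound the levels and then identify the limit.

\emph{Step 1) The levels are bounded.}
Take $\cK^*$, $c$ and $\gamma^*$ from Lemma \ref{lem4}. Since $\cK^*$ occurs
infinitely often in the list, there is $k\ge2$ with
\begin{equation}\label{choice}
\cK_k=\cK^*,\qquad 1/k\le\gamma^*,\qquad
k>c\,(\|\varphi\|+2e^{\bar\theta}).
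\end{equation}

Call the start of an agent or a change of its level an event. Between events
the inputs are determined by past samples, so the solution continues uniquely
up to the next event. While all levels are at most $k$, there are at most $Nk$
events. So either the solution exists on $[0,\infty)$ with all levels at most
$k$, or there is a first time $t^*$ at which the level of some agent exceeds
$k$. In the second case \eqref{level} gives
\begin{equation}\label{exit}
\|\zeta\|_{1/k,\,t^*}\ge\mu_k .
\end{equation}
We show that this is impossible.

Let $\zeta^<=\sum_{l<k}\zeta^{[l]}$. When agent $i$ is at a level $l<k$,
\[
|\zeta_i(t)|<\mu_le^{-(t-\theta_i)/l}\le\mu_{k-1}e^{\bar\theta}e^{-t/k}.
\]
Hence $\zeta^<$ and each $\zeta^{[l]}$ with $l<k$ have norm at most
$\mu_{k-1}e^{\bar\theta}$ in $\|\cdot\|_{1/k,\,t^*}$. Levels never decrease,
so for $t<t^*$,
\[
u_i(t)-(\cK_k\zeta)_i(t)=
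\begin{cases}
0,&t<\theta_i,\\
(\cK_l\zeta^{[l]})_i(t)-(\cK_k\zeta^<)_i(t),&\kappa_i(t)=l<k,\\
-(\cK_k\zeta^<)_i(t),&\kappa_i(t)=k.
\end{cases}
\]
By \eqref{gain} and \eqref{mu}, for $t<t^*$,
\[
e^{t/k}\,|u(t)-(\cK^*\zeta)(t)|\le2g_k\mu_{k-1}e^{\bar\theta}
=2e^{\bar\theta}\mu_k/k .
\]
The values of $u$ from time $t^*$ on do not affect $\zeta$ on $[0,t^*]$, so in
Lemma \ref{lem4} we may take $u=\cK^*\zeta$ from that time on. Using
$\mu_k/k\ge1$ and \eqref{choice}, we obtain
\[
\|\zeta\|_{1/k,\,t^*}\le c\,(\|\varphi\|+2e^{\bar\theta})\,\frac{\mu_k}{k}
<\mu_k .
\]
This contradicts \eqref{exit}. Thus the solution exists for all $t\ge0$, and
no level exceeds $k$.

\emph{Step 2) The limit.}
By \eqref{level} and \eqref{gain}, both $|\zeta(t)|$ and $|u(t)|$ are at most
$g_k\mu_ke^{\bar\theta}e^{-t/k}$. Since $A_-$ is Hurwitz, $x_i^-$ decays
exponentially. The norm $\|e^{-A_+s}\|$ grows at most polynomially for
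$s\ge0$, so
\[
\xi_i=x_i^+(0)+\int_0^\infty e^{-A_+s}B_+u_i(s)\,ds
\]
is well defined, and
\[
x_i^+(t)-e^{A_+t}\xi_i=-\int_0^\infty e^{-A_+s}B_+u_i(t+s)\,ds=O(e^{-t/k}).
\]
This is \eqref{limit}. It gives $\zeta_i(t)-C_+e^{A_+t}(\cL\xi)_i\to0$. Since
$\zeta_i\to0$, fact (F) and the observability of $(A_+,C_+)$ imply
$\cL\xi=0$.

If \eqref{cycle} holds, then $\xi\in\cS$ by Lemma \ref{lem1}(c), and
\eqref{limit} yields \eqref{sync} with exponential convergence. By Theorem
\ref{thm1}, this covers every MAS for which Problem \ref{prob1} is solvable.
\end{proof}

\begin{remark}
Under \eqref{cycle}, the synchronized trajectory of agent $1$ is
$x_s(t)=(0,e^{A_+t}v)$ with $v\in V(\cH)$. Agent $i$ approaches
$x_s(t-\psi)$, where $\psi$ is the delay of any walk from $1$ to $i$. Every
$v\in V(\cH)$ occurs, because $\zeta=0$ and $u=0$ along the corresponding free
motion. If $\cH$ contains two incommensurate delays, then $V(\cH)=\ker A_+$
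and the trajectory is constant, in line with Remark \ref{rem2}.

An agent without parents has $\zeta_i=0$ and never applies an input. On a
directed tree with root $1$ we thus recover the synchronized trajectory
$e^{At}x_1(0)$ of \cite[Theorems 1 and 2]{source}. We need no bounds on the
weights, no restriction on the spectrum of $A$, and no knowledge of
$(A,B,C)$.
\end{remark}

\begin{remark}
For stabilizable and detectable agents, the same protocol meets every
attainable objective of the form
\[
\sum_lE_l\,x(t-h_l)\to0,
\]
with finitely many constant matrices $E_l$ and lags $h_l$. Indeed, suppose
that some causal map from $\zeta$ to $u$ meets the objective for all initial
conditions. As in the proof of Theorem \ref{thm1}, every $x^\xi$ with
$\xi\in\ker\cL$ then meets it, and by \eqref{limit} so does every solution
under \eqref{universal}. This applies to ordinary state synchronization, to
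delayed output synchronization, and to \eqref{sync} on a subset of the edges
when the cycle condition fails.
\end{remark}

\begin{remark}
Theorem \ref{thm2} gives no bound on $c'$ or $\varepsilon$ that is uniform
over networks or initial conditions. Its proof uses constant delays, equal
clock rates and exact measurements. Since the thresholds decay, persistent
noise can cause the levels to increase without end.
\end{remark}

\end{document}
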